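# AVERAGED MINIMUM TIME FOR INTERACTING AGENTS: COMPARISON AND UNIQUENESS IN A SPACE OF POSITIVE MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the average time that a deterministic population needs to leave through a nonempty closed set, when the admissible velocities $F(x,\mu)$ depend on the distribution $\mu$ of the agents still present. Let $F$ be continuous, with compact convex values and linear growth. We prove that the value function is the smallest nonnegative l.s.c. supersolution of an HJB equation on sub-probability measures with finite second moment. If $F$ is Lipschitz, comparison holds without controllability for continuous subsolutions obeying a necessary condition at small mass. This condition can be dropped when there is no interaction. If $F$ is bounded, and either is Lipschitz and satisfies a global Petrov condition, or is uniformly continuous and contains a fixed ball around the origin, then the value function is the unique nonnegative continuous solution and the limit of the $N$-agent values. Comparison can fail for u.s.c. subsolutions.

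**Mathematics Subject Classification.** 34A60, 49L25, 49N80.

**Keywords and phrases.** Time-optimal control, comparison principle, differential inclusions, multi-agent systems, mass loss.

## 1. INTRODUCTION

In an evacuation, the speed available to a pedestrian depends on the surrounding crowd, and those who have left no longer obstruct the others. The state of such a system is a measure of decreasing mass, on which the dynamics itself depends. A natural cost is the average exit time. We ask whether its optimal value is determined by a Hamilton–Jacobi–Bellman (HJB) equation.

Cavagnari, Marigonda and Piccoli [13] studied this cost for independent agents obeying $\dot\gamma\in F(\gamma)$, with a strongly invariant target $S$. They identified the value at $\mu$ with $\int T_S\,d\mu$, where $T_S$ is the classical minimum time function. Their Theorem 4.6 states that the value, if finite and continuous, solves an HJB equation on open subsets of $\mathscr P_2(\mathbb R^d)$ whose elements have uniformly bounded second moments and are supported outside $S$. Uniqueness is left open. Since $(1-\varepsilon)\mu+\varepsilon\delta_y\to\mu$ for $y\in S$, such open sets are in fact empty, and we read that theorem as a pair of pointwise inequalities. This also shows the main difficulty: the measures on which a boundary condition acts are dense in the state space.

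Several related equations have since been shown to be well posed.

- Marigonda and Quincampoix [18] and Jimenez, Marigonda and Quincampoix [17] treat mass-preserving problems with finite horizon. Bertucci and Lions [7] compare unbounded solutions of convex equations on Wasserstein spaces.
- Averboukh and Kolpakova [4] treat the minimum time needed by a nonlocal continuity equation to reach a set of probability measures. There the whole population stops at once.
- Talbi, Touzi and Zhang [20] study mean field optimal stopping with uncontrolled dynamics.
- Closest to our problem, Cardaliaguet, Jackson and Souganidis prove comparison and a mean field limit for controlled agents who are absorbed at a $C^3$ boundary [9], or who can be removed anywhere at a smooth cost [10]. They work with a finite horizon and nondegenerate Brownian noise.

We have no noise, no finite horizon and no discount, and exit is possible only on an arbitrary closed set. Our results neither contain those of [9, 10] nor follow from them.

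In our model each agent has a path $\gamma$ and a clock $\theta$, subject to
$$\dot\gamma(t)\in F(\gamma(t),\mu_t)\quad\text{for }t<\theta,\qquad \gamma(\theta)\in S,$$
where $\mu_t$ is the distribution of the agents with $\theta>t$. The value $\tau(\mu)$ is the least integral of $\theta$ over the population. In general it is not linear in $\mu$, so the reduction to $\mathbb R^d$ used in [13] is unavailable. An agent is allowed to visit $S$ without leaving. If the interaction only hinders motion, as in congestion models of the kind considered in [19], leaving at the first visit is optimal.

The main result is Theorem 4.5. For continuous $F$ with compact convex values and linear growth, it gives the following.

1. The function $\tau$, which may be discontinuous or infinite, is the smallest nonnegative l.s.c. supersolution of an obstacle-type HJB equation on the whole state space.
2. If $F$ is Lipschitz, a continuous subsolution lies below $\tau$ if and only if it satisfies the small-mass condition (4.9), and $\tau$ is the supremum of such subsolutions. Without interaction, (4.9) is automatic.
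3. Under either of the controllability assumptions $(C_1)$, $(C_2)$ below, $\tau$ is the only nonnegative continuous solution, with no restriction on growth. Assumption $(C_2)$ requires no Lipschitz continuity.

For congestion dynamics, Theorem 4.6 gives comparison for a Dirichlet problem written with the differentials of [13]. It contains the pointwise inequalities of [13, Thm. 4.6], without continuity of the value or invariance of $S$. For Lipschitz $F=F(x)$, it also shows that $\tau$ is the only possible nonnegative continuous solution. Example 4.7 shows that continuity of subsolutions cannot be weakened to upper semicontinuity.

We do not double variables. From a supersolution we construct a trajectory by a scheme with two kinds of steps, one moving the population and the other removing mass on $S$. The same scheme controls subsolutions along systems of finitely many distinct agents, and the area formula removes collisions.

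Section 2 fixes the notation and the assumptions. Section 3 studies the control problem and its approximations. Section 4 is devoted to the HJB equation. Appendix A contains three lemmas on measures.

## 2. PRELIMINARIES AND NOTATION

Throughout, $S\subseteq\mathbb R^d$ is closed and nonempty, $\Omega=\mathbb R^d\setminus S$, and $d_S$ is the distance from $S$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $\mu(f)=\int f\,d\mu$ and $|\mu|=\mu(\mathbb R^d)$. Push-forward is denoted by $\sharp$. The space $\Gamma=C([0,\infty);\mathbb R^d)$ carries locally uniform convergence, and $e_t(\gamma)=\gamma(t)$.

Let $\mathscr T$ be the space of $C^2$ functions on $\mathbb R^d$ with bounded Hessian, and set $\|f\|=\sup_x\big(|f|/\langle x\rangle^2+|\nabla f|/\langle x\rangle\big)$. The functions
$$w_R(x)=\frac{\langle x\rangle^4}{R^2+\langle x\rangle^2},\qquad R\ge0,$$
have uniformly bounded Hessians and decrease to $0$ as $R\to\infty$. Moreover,
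$$w_0=\langle x\rangle^2,\qquad \langle x\rangle|\nabla w_R|\le4w_R,\qquad \|w_R\|\le5,\qquad w_R\ge w_0/2\ \text{ for }|x|\ge R.\tag{2.1}$$

The state space is the set $\mathscr M$ of positive Borel measures with $|\mu|\le1$ and $\mu(w_0)<\infty$. The flat distance
$$\mathbf d(\mu,\nu)=\sup\{\mu(f)-\nu(f):\ |f|\le1,\ \operatorname{Lip}f\le1\}$$
metrizes narrow convergence. We endow $\mathscr M$ with the metric $\mathbf d(\mu,\nu)+|\mu(w_0)-\nu(w_0)|$. Thus $\mu_n\to\mu$ means that $\mu_n(f)\to\mu(f)$ for every continuous $f$ of quadratic growth. On $\mathscr P_2(\mathbb R^d)$ this is $W_2$-convergence. By Prokhorov's theorem and (2.1),
$$\inf_R\limsup_n\mu_n(w_R)=0\quad\Longrightarrow\quad(\mu_n)\text{ is relatively compact in }\mathscr M.\tag{2.2}$$

**Definition 2.1** (Assumptions). Continuity of set-valued maps refers to the Hausdorff distance. We always assume that $F:\mathbb R^d\times\mathscr M\rightrightarrows\mathbb R^d$ satisfies:

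- $(F_0)$ $F$ is continuous, with nonempty compact convex values.
- $(F_1)$ $F(x,\mu)\subseteq\overline B(0,C\langle x\rangle)$ for some $C>0$.

Set $\varrho((x,\mu),(y,\nu))=|x-y|+\mathbf d(\mu,\nu)$. The following conditions are assumed only where stated.

- $(F_2)$ $F$ is Lipschitz with respect to $\varrho$.
- $(C_1)$ $F$ is bounded and satisfies $(F_2)$. There is $c>0$ such that, for all $x\in\Omega$ and $\mu\in\mathscr M$, some $b\in F(x,\mu)$ and some point $y\in S$ nearest to $x$ satisfy $b\cdot(x-y)\le-c|x-y|$.
- $(C_2)$ $F$ is bounded and uniformly continuous with respect to $\varrho$, and all its values contain a fixed ball $\overline B(0,c)$, $c>0$.
- $(M)$ (Congestion) $F(x,\mu)\subseteq F(x,\nu)$ whenever $\nu\le\mu$.

We use four classical results.

**Proposition 2.2.**

1. ([3, Sect. 9.4]) There is a Lipschitz map $\pi(a,A)$, defined for $a\in\mathbb R^d$ and nonempty compact convex $A\subseteq\mathbb R^d$, such that $\pi(a,A)\in A$, and $\pi(a,A)=a$ if $a\in A$.
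2. (Superposition, [1, Thm. 8.2.1]) Let $(\mu_t)_{t\in[0,T]}$ be a narrowly continuous curve of probability measures solving $\partial_t\mu_t+\operatorname{div}(b_t\mu_t)=0$, with $\int_0^T\mu_t(|b_t|^2)\,dt<\infty$. Then $\mu_t=e_t\sharp\zeta$ for a probability measure $\zeta$ concentrated on absolutely continuous integral curves of $b$.
3. (Viability, [2, Sect. 4.2]) Let $Z\subseteq\mathbb R^n$ be locally compact and let $G$ be u.s.c. with nonempty compact convex values. Suppose that for every $z\in Z$ some $b\in G(z)$ satisfies $\operatorname{dist}(z+hb,Z)=o(h)$ as $h\to0^+$. Then from every point of $Z$ starts a local solution of $\dot z\in G(z)$ lying in $Z$.
4. (Gronwall, [15, Appendix, Thm. 5.1]) If $\lambda$ is a finite positive measure and a bounded Borel function satisfies $0\le I(t)\le\varepsilon+\int_{[0,t)}I\,d\lambda$ on $[0,T]$, then $I(t)\le\varepsilon e^{\lambda([0,t))}$.

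## 3. A TIME-OPTIMAL CONTROL PROBLEM WITH INTERACTION AND MASS LOSS

We call *dynamics* any map $G:\mathbb R^d\times\mathscr M\rightrightarrows\mathbb R^d$ with closed graph and nonempty compact convex values that satisfies $(F_1)$.

**Definition 3.1** (Plans and value). Let $G$ be a dynamics and let $\Sigma\subseteq\mathbb R^d$ be closed, possibly empty. A *$(G,\Sigma)$-plan from $\mu\in\mathscr M$* is a positive Borel measure $\eta$ on the pairs $(\gamma,\theta)\in\Gamma\times[0,\infty]$ such that:

1. $e_0\sharp\eta=\mu$, and $\mu_t:=e_t\sharp(\eta|_{\{\theta>t\}})\in\mathscr M$ for all $t\ge0$;
2. $\eta$-a.e., $\gamma$ is locally absolutely continuous and $\dot\gamma(t)\in G(\gamma(t),\mu_t)$ for a.e. $t<\theta$;
3. $\eta$-a.e. on $\{\theta<\infty\}$, we have $\gamma(t)=\gamma(\theta)\in\Sigma$ for $t\ge\theta$.

An $(F,S)$-plan is called *admissible*. We set
$$J(\eta)=\int\theta\,d\eta=\int_0^\infty|\mu_t|\,dt,\qquad \tau(\mu)=\inf\{J(\eta):\eta\text{ admissible from }\mu\}.$$

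Agents may leave at time zero, so $\mu_0$ may differ from $\mu$. If $F$ does not depend on $\mu$, then $\theta\ge T_S(\gamma(0))$, with equality along optimal paths. Hence $\tau$ agrees with the function $\tau_2$ of [13] under the hypotheses of [13, Cor. 3.9].

By $(F_1)$, almost every path of a plan satisfies
$$|\gamma(t)-\gamma(0)|\le(e^{Ct}-1)\langle\gamma(0)\rangle.\tag{3.1}$$
By dominated convergence, $t\mapsto\mu_t$ is right-continuous in $\mathscr M$. The *exit measure* $\kappa$ is the image of $\eta|_{\{\theta<\infty\}}$ under $(\gamma,\theta)\mapsto(\theta,\gamma(\theta))$. Let $b_s(x)$ be the conditional mean of $\dot\gamma(s)$ given $\gamma(s)=x$ and $\theta>s$. By convexity, $b_s(x)\in G(x,\mu_s)$ for $\mu_s\,ds$-a.e. $(s,x)$. Integrating the chain rule gives, for $f\in\mathscr T$ and $t\ge0$,
$$\mu_t(f)=\mu(f)+\int_0^t\mu_s(\nabla f\cdot b_s)\,ds-\int_{[0,t]\times\Sigma}f(x)\,d\kappa(s,x).\tag{3.2}$$

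**Proposition 3.2** (Existence and dynamic programming). *The function $\tau$ is l.s.c., $\tau(0)=0$, and an optimal plan exists whenever $\tau(\mu)<\infty$. If $\nu\ge0$ is concentrated on $S$ and $\mu+\nu\in\mathscr M$, then $\tau(\mu+\nu)\le\tau(\mu)$. Every admissible plan from $\mu$ satisfies*
$$\tau(\mu)\le\int_0^t|\mu_s|\,ds+\tau(\mu_t),\qquad t\ge0,\tag{3.3}$$
*with equality for optimal plans. Under $(M)$, $\tau$ is nondecreasing and $\tau(\mu)=\tau(\mu|_\Omega)$.*

*Proof.* Let $\eta^n$ be admissible from $\mu^n\to\mu$. By (3.2), Lemma A.2 and Fatou's lemma, there is an admissible $\eta$ from $\mu$ with $J(\eta)\le\liminf J(\eta^n)$. This gives semicontinuity and existence. Additional mass on $S$ can be given the clock $0$.

For (3.3), disintegrate a plan from $\mu_t$ with respect to $e_0$ and attach it, at time $t$, to the paths with $\theta>t$. Conversely, shifting those paths by $t$ gives an admissible plan from $\mu_t$ of cost $\int_t^\infty|\mu_s|\,ds$. This yields equality for optimal plans.

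Under $(M)$, if $\eta$ is admissible from $\mu$ and $0\le g\le1$, then $g(\gamma(0))\eta$ is admissible from $g\mu$. The last assertions follow. ∎

**Remark 3.3.** Assume $(M)$. Stop each path of an admissible plan at its first visit to $S$, and take that time as its clock. This decreases every $\mu_t$, so the new plan is admissible and costs no more. Thus, under $(M)$, $\tau$ is also the value of the problem with compulsory removal on $S$.

### 3.1. Approximation and regularity results

An *$N$-plan* is a plan of the form $m\sum_{i=1}^N\delta_{(\gamma_i,\theta_i)}$ with $m>0$. For an *$N$-point measure* $\nu=m\sum_{i=1}^N\delta_{y_i}\in\mathscr M$, with repetitions allowed, let $\tau_N(\nu)\ge\tau(\nu)$ be the infimum of $J$ over admissible $N$-plans from $\nu$.

We construct $N$-plans by sampling; see [12] for finite-particle approximation in the mass-preserving case. Fix a plan $\eta$ from $\mu\ne0$, a time $T>0$, and masses $m=m_N\le1/N$ with $Nm_N\to|\mu|$. Draw independent pairs $(\gamma_i,\theta_i)$ with law $\eta/|\mu|$, and put
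$$s_i=\theta_i\wedge T,\qquad\sigma^N_t=m\sum_{i\le N,\ \theta_i>t}\delta_{\gamma_i(t)}.$$
By the law of large numbers, Fubini's theorem and dominated convergence, almost surely
$$m\sum_{i\le N}\delta_{\gamma_i(0)}\to\mu,\qquad\sigma^N_T\to\mu_T,\qquad\int_0^T\mathbf d(\sigma^N_t,\mu_t)\,dt\to0,\tag{3.4}$$
and $m\sum_{i\le N}g(\gamma_i,\theta_i)\to\int g\,d\eta$ for any prescribed $g\in L^1_\eta$. We always fix such a sample. In particular, every element of $\mathscr M$ is a limit of $N$-point measures.

Without controllability the exit points must be kept fixed. We therefore correct the sample backward in time, a device familiar from the theory of semicontinuous solutions [16].

**Proposition 3.4.** *Assume $(F_2)$. Let $\eta$ be admissible from $\mu\ne0$ and let $T>0$. There are admissible $N$-plans from measures $\nu^N\to\mu$ whose curves satisfy $\mu^N_T\to\mu_T$ and $\int_0^T|\mu^N_t|\,dt\to\int_0^T|\mu_t|\,dt$.*

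*Proof.* Take $m=|\mu|/N$ and solve
$$\dot x_i=\pi\big(\dot\gamma_i,F(x_i,\mu^N_t)\big)\ \text{ on }[0,s_i],\qquad x_i(s_i)=\gamma_i(s_i),\qquad\mu^N_t=m\sum_{\theta_j>t}\delta_{x_j(t)}.$$
This Lipschitz system is solved backward between consecutive values of the $s_i$. Agents with $\theta_i\le T$ leave at time $\theta_i$, at the point $\gamma_i(\theta_i)\in S$. The others receive the clock $\infty$ and follow $\pi(0,F)$ after time $T$. The resulting $N$-plan is admissible.

Let $\Delta(t)=\max\{|x_i(t)-\gamma_i(t)|:s_i\ge t\}$, with $\max\emptyset=0$. We have $\dot\gamma_i=\pi(\dot\gamma_i,F(\gamma_i,\mu_t))$ a.e. on $[0,s_i]$, and $\mathbf d(\mu_t^N,\sigma_t^N)\le\Delta(t)$. Therefore
$$\Delta(t)\le K\int_t^T\big(\Delta(s)+\mathbf d(\sigma^N_s,\mu_s)\big)\,ds,$$
with $K$ independent of $N$. Gronwall's lemma gives $\Delta(0)\to0$. Since $\mu_T^N=\sigma_T^N$ and $|\mu_t^N|=|\sigma_t^N|$ on $[0,T]$, we conclude by (3.4). ∎

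**Lemma 3.5** (Slowing down). *Assume $(C_2)$ and let $0<\lambda<1$. There is a dynamics $G$ satisfying $(C_1)$, with the same $c$, such that $\lambda F\subseteq G\subseteq F$. Consequently, $(\gamma,\theta)\mapsto(\gamma(\lambda\,\cdot),\theta/\lambda)$ turns admissible plans into $(G,S)$-plans and divides their cost by $\lambda$.*

*Proof.* Let $F\subseteq\overline B(0,C_0)$. For $z\in\mathbb R^d\times\mathscr M$ and $k>0$ set
$$G(z)=\bigcap_{z'}e^{k\varrho(z,z')}F(z').$$
This set is compact and convex, and $\overline B(0,c)\subseteq G(z)\subseteq F(z)$. The triangle inequality gives $e^{-k\varrho(z,z')}G(z)\subseteq G(z')$, so $G$ is $kC_0$-Lipschitz. Hence $G$ satisfies $(C_1)$.

By uniform continuity, there is $r>0$ such that $\varrho(z,z')\le r$ implies
$$\lambda F(z)\subseteq\lambda F(z')+(1-\lambda)\overline B(0,c)\subseteq F(z').$$
Choose $k$ with $e^{kr}c\ge C_0$. Then $\lambda F(z)\subseteq e^{k\varrho(z,z')}F(z')$ for every $z'$. ∎

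**Proposition 3.6** (Continuity and mean field limit). *Assume $(C_1)$ or $(C_2)$. Then $\tau$ is continuous and $\tau(\mu)\le\mu(d_S)/c$. Moreover, $\tau_N(\nu^N)\to\tau(\mu)$ whenever $N\to\infty$ and the $N$-point measures $\nu^N$ converge to $\mu$.*

*Proof.* Write $\nu^N=m\sum\delta_{y_i}$. In Steps 1 and 2 we assume $(C_1)$, with $F\subseteq\overline B(0,C_0)$.

*Step 1.* Given times $s_i\ge0$ and step functions $\alpha_i$, there is an admissible $N$-plan $m\sum\delta_{(x_i,\theta_i')}$ from $\nu^N$, with curve $\mu_t^N$, such that
$$\dot x_i=\pi\big(\alpha_i,F(x_i,\mu^N_t)\big)\ \text{ on }[0,s_i],\qquad s_i\le\theta'_i\le s_i+d_S(x_i(s_i))/c.\tag{3.5}$$

Indeed, from time $s_i$ on, remove agent $i$ as soon as it is in $S$. At a given time, let $\mathcal I$ be the set of agents still present who have reached their time $s_i$. For $i\in\mathcal I$ impose $\dot x_i\in F(x_i,\mu_t^N)$ and $\dot r_i=-c$, starting from $r_i=d_S(x_i)$. The other agents present obey the equation in (3.5).

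The set $\{0<d_S(x_i)\le r_i\text{ for all }i\in\mathcal I\}$ is locally compact. It satisfies the condition of Proposition 2.2(3), because the vector $b$ in $(C_1)$ gives $d_S(x+hb)\le d_S(x)-ch+o(h)$. A viable solution therefore continues until an agent of $\mathcal I$ reaches $S$, some $\alpha_i$ jumps, or some $s_i$ is reached. We restart at each of these finitely many events, and obtain (3.5).

Taking all $s_i=0$ gives $\tau_N(\nu^N)\le\nu^N(d_S)/c$. Semicontinuity gives $\tau(\mu)\le\liminf\tau_N(\nu^N)$. This proves the bound on $\tau$, and the convergence when $\mu=0$.

*Step 2.* Let $\mu\ne0$, let $\eta$ be optimal, fix $T$, and take a sample as in (3.4), with $s_i=\theta_i\wedge T$. The normalized empirical measures of the $y_i$ and of the $\gamma_i(0)$ have the same $W_1$-limit. So we can relabel the $y_i$ and choose step functions $\alpha_i$ such that
$$a_i:=|y_i-\gamma_i(0)|+\|\alpha_i-\dot\gamma_i\|_{L^1(0,s_i)}\quad\text{satisfy}\quad m\sum_i a_i\to0.$$
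Use the plan (3.5), and let $I(t)=\int_0^t\mathbf d(\mu^N_s,\mu_s)\,ds$. With constants $K$ independent of $N$, Gronwall's lemma gives
$$|x_i(t)-\gamma_i(t)|\le K(a_i+I(t)),\qquad t\le s_i.$$
If $\theta_i\le T$, then $\gamma_i(\theta_i)\in S$, whence $\theta_i'-\theta_i\le K(a_i+I(\theta_i))$. For $t<T$,
$$\mathbf d(\mu^N_t,\sigma^N_t)\le m\sum_{\theta_i>t}|x_i(t)-\gamma_i(t)|+m\,\#\{i:\theta_i\le t<\theta'_i\}.$$
Integrating and using (3.4), we obtain, uniformly for $t\le T$,
$$I(t)\le o(1)+K\int_0^tI(s)\,ds+Km\sum_{\theta_i<t}I(\theta_i).$$
Only clocks strictly smaller than $t$ occur in the sum. Proposition 2.2(4) thus gives $I(T)\le o(1)e^{K(T+1)}$, and so
$$m\sum_i|x_i(s_i)-\gamma_i(s_i)|\to0.\tag{3.6}$$
Consequently,
$$\limsup_N\tau_N(\nu^N)\le\int\Big(\theta\wedge T+\frac{d_S(\gamma(\theta\wedge T))}{c}\Big)d\eta\le\tau(\mu)+\frac{C_0}{c}\int(\theta-T)^+d\eta.$$
Letting $T\to\infty$ proves the convergence.

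*Step 3.* Under $(C_2)$, take $G$ from Lemma 3.5 and denote its values by $\tau^G$ and $\tau^G_N$. Then $\tau(\mu)\le\tau^G(\mu)\le\mu(d_S)/c$, and
$$\tau(\mu)\le\liminf\tau_N(\nu^N)\le\limsup\tau_N(\nu^N)\le\lim\tau^G_N(\nu^N)=\tau^G(\mu)\le\tau(\mu)/\lambda.$$
Let $\lambda\to1$.

*Step 4.* Let $\mu^k\to\mu$. Applying the convergence at each $\mu^k$, choose $N_k\uparrow\infty$ and $N_k$-point measures $\nu^{N_k}$ within $1/k$ of $\mu^k$, with $|\tau_{N_k}(\nu^{N_k})-\tau(\mu^k)|\le1/k$. Since $\nu^{N_k}\to\mu$, we get $\tau(\mu^k)\to\tau(\mu)$. ∎

In the absence of controllability we approximate $\tau$ by allowing exit anywhere, at a price. Let $\rho=d_S\wedge1$ and
$$J_n(\eta)=J(\eta)+n\int\rho(x)\,d\kappa(s,x),\qquad u_n(\mu)=\inf\{J_n(\eta):\eta\text{ is an }(F,\mathbb R^d)\text{-plan from }\mu\}.$$
Clearly $0\le u_n\le u_{n+1}\le\tau$ and $u_n(\mu)\le n|\mu|$. As in Proposition 3.2, adding mass on $S$ does not increase $u_n$, and $u_n$ satisfies the inequality (3.3) along admissible plans.

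**Proposition 3.7.** *Under $(F_2)$, each $u_n$ is continuous and $u_n\uparrow\tau$.*

*Proof.* Let $\eta^k$ be $(F,\mathbb R^d)$-plans from $\mu^k\to\mu$. Along a subsequence, Lemma A.2 gives a plan $\eta$ from $\mu$ with $J_n(\eta)\le\liminf_kJ_n(\eta^k)$ for all $n$. Hence $u_n$ is l.s.c.

Now take $\mu^k=\mu$ and $J_k(\eta^k)\le u_k(\mu)+1/k$. Then $J_n(\eta)\le\sup_ku_k(\mu)$ for all $n$. If this supremum is finite, then $\int\rho\,d\kappa=0$, so $\eta$ is admissible and $\tau(\mu)\le\sup_ku_k(\mu)$.

Finally, let $N$-point measures $\nu^N$ converge to $\mu\neq0$, and let $\eta$ be an $(F,\mathbb R^d)$-plan from $\mu$ with $J_n(\eta)<\infty$. Repeat Step 2 above with $\theta_i'=s_i$. Now (3.6) needs neither boundedness nor the Petrov condition, and it gives
$$\limsup_Nu_n(\nu^N)\le J_n(\eta)+n|\mu_T|.$$
Let $T\to\infty$ and minimize over $\eta$. With semicontinuity, this shows $u_n(\nu^N)\to u_n(\mu)$, which is obvious for $\mu=0$. The argument of Step 4 yields continuity. ∎

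## 4. HAMILTON–JACOBI–BELLMAN EQUATION

For $\xi\in\mathbb R^d$ and $p\in L^2_\mu(\mathbb R^d;\mathbb R^d)$ set
$$H(x,\mu,\xi)=\max_{b\in F(x,\mu)}(-\xi\cdot b),\qquad\mathscr H(\mu,p)=\int H(x,\mu,p(x))\,d\mu(x)-|\mu|.$$
The maximum under the integral is attained by a Borel selection of $F(\cdot,\mu)$. For $F=F(x)$ and $|\mu|=1$, $\mathscr H$ is the Hamiltonian of [13]. By $(F_0)$ and $(F_1)$, the map $\mu\mapsto\mathscr H(\mu,\nabla\phi)$ is continuous for each $\phi\in\mathscr T$.

A *test function* is a map $\Phi(\mu)=\psi(\mu(g_1),\dots,\mu(g_k))$ with $\psi\in C^1(\mathbb R^k)$ and $g_i\in\mathscr T$. Its derivative is
$$\Phi'(\mu)=\sum_i\partial_i\psi(\mu(g_1),\dots,\mu(g_k))\,g_i\in\mathscr T.$$

The next proposition produces a trajectory from a differential inequality. It adapts proximal aiming through an inf-convolution (see [14], and [5] for Wasserstein spaces). To allow an unbounded exit rate, we insert steps that remove mass without advancing time.

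**Proposition 4.1** (Decrease principle). *Let $G$ be a dynamics, $\Sigma$ a closed set, $\ell\in\{-1,0,1\}$, and $v:\mathscr M\to[0,\infty]$ an l.s.c. function. Suppose that, whenever $v-\Phi$ has a finite minimum at $\nu$ and $\phi=\Phi'(\nu)$ satisfies $\sup_\Sigma\phi/w_0<0$ (with $\sup\emptyset=-\infty$), some Borel selection $b$ of $G(\cdot,\nu)$ satisfies*
$$\nu(\nabla\phi\cdot b)+\ell|\nu|\le0.\tag{4.1}$$
*Then from every $\mu$ with $v(\mu)<\infty$ there is a $(G,\Sigma)$-plan such that*
$$v(\mu_t)+\ell\int_0^t|\mu_s|\,ds\le v(\mu)\qquad\text{for all }t\ge0.\tag{4.2}$$

*Proof.* Let $(f_j)$, with $f_1=w_0$, be the sequence fixed before Lemma A.2. Fix $n\ge1$, and put $f=(f_1,\dots,f_n)$ and $P\nu=\nu(f)\in\mathbb R^n$. Choose $\varepsilon>0$ with $2\varepsilon(v(\mu)+n+1)\le n^{-2}$, and define
$$V(z)=\inf_{\nu\in\mathscr M}\Big\{v(\nu)+\frac{|P\nu-z|^2}{2\varepsilon}\Big\}.$$
The step size $h\in(0,1)$ will be chosen small. Constants $K$ may depend on $n,\varepsilon,\mu$, but not on $h$ or on the step index.

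*Step 1: the scheme.* Start from $z_0=P\mu$ and $t_0=0$. Given $z_k$, Lemma A.3 provides $g_k\in\mathscr T$, with $g_k\ge0$ and $\|g_k\|\le h$, and a minimizer $\nu_k$ of
$$\nu\mapsto v(\nu)+\frac{|P\nu-z_k|^2}{2\varepsilon}+\nu(g_k),$$
with minimum value at most $V(z_k)+h^2$. Set $q_k=(z_k-P\nu_k)/\varepsilon$. The corresponding test function has derivative $\phi_k=q_k\cdot f-g_k$ at $\nu_k$. Using $\nu_k$ as a competitor,
$$V(z)\le V(z_k)+h^2+q_k\cdot(z-z_k)+\frac{|z-z_k|^2}{2\varepsilon}.\tag{4.3}$$

If $\sup_\Sigma\phi_k/w_0\ge0$, make an *exit step*. Choose $x_k\in\Sigma$ with $\phi_k(x_k)\ge-hw_0(x_k)$, and set
$$z_{k+1}=z_k-h\,f(x_k)/w_0(x_k),\qquad t_{k+1}=t_k.$$
Since $g_k\ge0$, we have $q_k\cdot(z_{k+1}-z_k)\le h^2$.

Otherwise make a *motion step*. Take $b_k$ as in (4.1), and set
$$z_{k+1}=z_k+h\,\nu_k(Df\,b_k),\qquad t_{k+1}=t_k+h.$$
Then $q_k\cdot(z_{k+1}-z_k)\le-h\ell|\nu_k|+Ch^2\nu_k(w_0)$.

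*Step 2: estimates.* We claim that, for small $h$, every $k$ with $t_k\le n$ satisfies $k\le K/h$ and
$$|P\nu_k-z_k|\le\frac1n,\qquad v(\nu_k)+\ell\sum_{j<k}(t_{j+1}-t_j)|\nu_j|\le v(\mu)+\frac1n.\tag{4.4}$$
Assume (4.4) for the indices $j<k$. Let $y_j$ be the first coordinate of $z_j$, so that $0\le\nu_j(w_0)\le y_j+1$ for $j<k$. An exit step lowers $y_j$ by $h$. A motion step raises it by at most $2Ch(y_j+1)$, and there are at most $n/h$ motion steps before $k$. Hence
$$y_j+1\le L:=e^{2Cn}(\mu(w_0)+1),\qquad j\le k.$$
If $k\ge1$, then $y_{k-1}\ge-1$, so at most $1+(1+2Cn)L/h$ exit steps precede $k$. Thus $k\le K/h$.

We also have $|z_{j+1}-z_j|\le Kh$ for $j<k$. Summing (4.3) and using $V(z_0)\le v(\mu)$, we get
$$v(\nu_k)+\frac{|P\nu_k-z_k|^2}{2\varepsilon}\le V(z_k)+h^2\le v(\mu)-\ell\sum_{j<k}(t_{j+1}-t_j)|\nu_j|+Kh.$$
The sum is at most $n$. If $Kh\le1/n$, the choice of $\varepsilon$ gives (4.4) for $k$. This proves the claim. In particular, the scheme passes time $n$ after finitely many steps.

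*Step 3: the limit.* For each motion step put $\mu^n_t=\nu_k$ and $b^n_t=b_k$ on $[t_k,t_{k+1})\cap[0,n]$. Let $\kappa^n$ be the sum of $h\,w_0(x_k)^{-1}\delta_{(t_k,x_k)}$ over the exit steps with $t_k\le n$. On such an interval,
$$z_k=P\mu+\int_0^{t_k}\mu^n_s(Df\,b^n_s)\,ds-\int_{[0,t]\times\Sigma}f\,d\kappa^n.$$
By (4.4), the identity (3.2) for $f_1,\dots,f_n$ and the inequality (4.2) hold on $[0,n]$ up to an error $1/n+Kh$. Choose $h=h(n)$ so that this error is at most $2/n$.

Lemma A.2 gives a $(G,\Sigma)$-plan from $\mu$ with $\mu^n_t\to\mu_t$, along a subsequence, for all but countably many $t$. Semicontinuity of $v$ yields (4.2) for those $t$. Right-continuity of $\mu_t$ extends it to all $t$. ∎

**Proposition 4.2.** *Assume $(F_2)$. Let $O\subseteq\mathbb R^d$ be open, and let $u:\mathscr M\to\mathbb R$ be continuous and satisfy*
$$u(\mu+\nu)\le u(\mu)\quad\text{if }\nu\ge0\text{ is concentrated on }S\text{ and }\mu+\nu\in\mathscr M,\tag{4.5}$$
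$$\int_OH\big(x,\nu,\nabla\Phi'(\nu)(x)\big)\,d\nu(x)\le|\nu|\quad\text{whenever }u-\Phi\text{ has a local maximum at }\nu.\tag{4.6}$$
*Then every admissible $N$-plan from $\mu$ with $\gamma_i(t)\in O$ for $t<\theta_i$ satisfies*
$$u(\mu)\le u(\mu_T)+\int_0^T|\mu_t|\,dt\qquad\text{for all }T>0.\tag{4.7}$$

*Proof.* We may assume that $u$ is bounded. Indeed, let $\chi(s)=A\tanh(s/A)$. If $\chi(u)-\Phi$ has a local maximum equal to $0$ at $\nu$, so does $u-\chi^{-1}(\Phi)$. Near $\nu$, $\chi^{-1}(\Phi)$ is a test function, and its derivative at $\nu$ is $\lambda\Phi'(\nu)$ with $\lambda\ge1$. Since $H$ is positively homogeneous, $\chi(u)$ inherits (4.6), as well as (4.5). We then let $A\to\infty$ in (4.7).

For $x\in(\mathbb R^d)^N$ put $\mu^x=m\sum\delta_{x_i}$. It suffices to prove, for every $N$, that
$$t\mapsto u(\mu^{x(t)})+mNt\quad\text{is nondecreasing}\tag{$*$}$$
along the solutions of $\dot x_i\in F(x_i,\mu^x)$ that lie in $O^N$. One then applies $(*)$ between consecutive exit times, and uses continuity and (4.5) at those times.

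For $\alpha\in(\mathbb R^d)^N$, consider the Lipschitz field $B^\alpha_i(x)=\pi(\alpha_i,F(x_i,\mu^x))$. Let $\mathcal C$ be the set of $x$ having two equal components.

*Step 1: orbits of $B^\alpha$ without collisions.* Let $\bar x\in O^N\setminus\mathcal C$, and choose disjoint open balls $U_i\subseteq O$ centered at the $\bar x_i$. Define
$$G(y,\nu)=\{\pi(\alpha_i,F(y,\nu))\}\ \text{ if }y\in U_i,\qquad G(y,\nu)=\overline B(0,C\langle y\rangle)\ \text{ if }y\notin\textstyle\bigcup_iU_i.$$
This is a dynamics. We apply Proposition 4.1 with $v=\sup u-u$, $\ell=-1$ and $\Sigma=\emptyset$.

If $v-\Phi$ has a minimum at $\nu$, then $u+\Phi$ has a maximum there. Take $b=\pi(\alpha_i,F(\cdot,\nu))$ on $U_i$, $b=\pi(0,F(\cdot,\nu))$ on the rest of $O$, and $b=0$ outside $O$. By (4.6),
$$\nu(\nabla\phi\cdot b)\le\int_OH(y,\nu,-\nabla\phi)\,d\nu\le|\nu|,$$
which is (4.1). We obtain a plan without exits from $\mu^{\bar x}$ such that $u(\mu^{\bar x})\le u(\mu_t)+mNt$.

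By (3.1), for a short time almost all paths starting from $\bar x_i$ stay in $U_i$. There they solve the same Lipschitz equation $\dot\gamma=\pi(\alpha_i,F(\gamma,\mu_t))$, so they coincide. Hence, for small $t$, $\mu_t=\mu^{x(t)}$, where $x(\cdot)$ is the orbit of $B^\alpha$ from $\bar x$. Since $\bar x$ is arbitrary and $u$ is continuous, $(*)$ holds along every arc of an orbit of $B^\alpha$ in $O^N\setminus\mathcal C$.

*Step 2: collisions.* The set $\mathcal C$ lies in finitely many hyperplanes $\Pi\subseteq\mathbb R^{Nd}$. Let $X_t$ be the flow of $B^\alpha$. The map $(t,y)\mapsto X_{-t}(y)$ is locally Lipschitz from $\mathbb R\times\Pi$ to $\mathbb R^{Nd}$, and these spaces have the same dimension. By the area formula, almost every point has finitely many preimages in each compact set.

Thus almost every orbit meets $\mathcal C$ only finitely often in bounded time. By Step 1 and continuity of $u$, $(*)$ holds along the arcs of these orbits that lie in $O^N$. By continuity of the flow and of $u$, it holds along all arcs of orbits in $O^N$.

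*Step 3: general solutions.* A solution of the inclusion solves $\dot x=B^{\alpha(t)}(x)$ with $\alpha=\dot x$. On a compact time interval, approximate $\alpha$ in $L^1$ by step functions. The corresponding solutions converge uniformly, so they eventually lie in $O^N$ and satisfy $(*)$ by Step 2. Passing to the limit gives $(*)$. ∎

As in mean field stopping problems [10, 20], the equation has an obstacle form. Formally, it reads
$$\max\Big\{\mathscr H\big(\mu,\nabla u'(\mu)\big),\ \sup_{S\cap\operatorname{supp}\mu}u'(\mu)\Big\}=0,\qquad u(0)=0.\tag{4.8}$$
We give it the following meaning.

**Definition 4.3** (Viscosity solutions).

1. A *subsolution* of (4.8) is a continuous $u:\mathscr M\to\mathbb R$ with $u(0)\le0$ that satisfies (4.5), and such that $\mathscr H(\mu,\nabla\Phi'(\mu))\le0$ whenever $u-\Phi$ has a local maximum at $\mu$.
2. A *supersolution* is an l.s.c. $v:\mathscr M\to[0,\infty]$ such that $\mathscr H(\mu,\nabla\Phi'(\mu))\ge0$ whenever $v-\Phi$ has a finite local minimum at $\mu$ and $\sup_S\Phi'(\mu)/w_0<0$.
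3. A *solution* is both. In particular, it is continuous and nonnegative.

We also use the differentials of [13], which are in the spirit of [11], for measures of any mass.

**Definition 4.4** ($\delta$-differentials). Let $u(\mu)$ be finite and $\delta>0$. A field $p\in L^2_\mu$ belongs to $D^+_\delta u(\mu)$ if
$$u(e_t\sharp\zeta)-u(\mu)\le\int p(e_0)\cdot(e_t-e_0)\,d\zeta+(\delta+o(1))\|e_t-e_0\|_{L^2_\zeta}\qquad(t\to0^+)$$
for every positive measure $\zeta$ on $\Gamma$ such that $e_0\sharp\zeta=\mu$ and $t\mapsto e_t\sharp\zeta$ is $W_2$-absolutely continuous near $0$. Set $D^-_\delta u=-D^+_\delta(-u)$.

We call $u$ a *$\delta$-subsolution at $\mu$* if there is $K$ such that $\mathscr H(\mu,p)\le K\delta$ for all $\delta>0$ and $p\in D_\delta^+u(\mu)$. We call it a *$\delta$-supersolution at $\mu$* if there is $K$ such that $\mathscr H(\mu,p)\ge-K\delta$ for all $\delta>0$ and $p\in D^-_\delta u(\mu)$.

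For such $\zeta$ we have $e_t\to e_0$ in $L^2_\zeta$, since there is pointwise convergence and the norms converge. By Taylor's formula, if $u-\Phi$ has a local maximum (minimum) at $\mu$ among measures of mass $|\mu|$, then $\nabla\Phi'(\mu)$ lies in $D^+_\delta u(\mu)$ (in $D^-_\delta u(\mu)$) for all $\delta$. So the $\delta$-inequalities at $\mu$ imply the test-function inequalities at $\mu$.

**Theorem 4.5** (Comparison and uniqueness). *Let $S$ be closed and nonempty, and assume $(F_0)$ and $(F_1)$.*

**(a)** *The function $\tau$ is the smallest supersolution of (4.8). It is a $\delta$-subsolution wherever it is finite, with $K=C\mu(w_0)^{1/2}$. If $\tau$ is finite and continuous, it is a solution.*

**(b)** *Let $u$ be a subsolution and $v$ a supersolution. Then $u\le\tau\le v$ in each of the following cases:*

- *(i) $(C_1)$ or $(C_2)$ holds;*
- *(ii) $(F_2)$ holds and $F$ does not depend on $\mu$;*
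- *(iii) $(F_2)$ holds and*
$$\limsup_ku(\mu^k)\le0\quad\text{whenever }|\mu^k|+\tau(\mu^k)\to0.\tag{4.9}$$

*In each case, if $u$ is a solution then $u=\tau$. In case (i), $\tau$ is a solution, and hence the only one.*

**(c)** *Under $(F_2)$, $\tau$ is the only supersolution that is a pointwise supremum of subsolutions satisfying (4.9).*

Condition (4.9) is necessary for $u\le\tau$. It holds if $u(\mu)\le K|\mu|$. If $F\subseteq\overline B(0,C_0)$, then $\tau(\mu)\ge\mu(d_S)/C_0$, so it also holds if $u(\mu)\le K\mu(1+d_S)$. Part (c) is uniqueness in the spirit of envelope solutions [6, Chap. V], and does not require $\tau$ to be finite or continuous.

*Proof.* We establish four claims.

**Claim 1.** *The functions $\tau$ and $u_n$ are $\delta$-subsolutions wherever they are finite, with $K=C\mu(w_0)^{1/2}$.*

Let $a\in C_c(\mathbb R^d;\mathbb R^d)$ and $b(x,\nu)=\pi(a(x),F(x,\nu))$. Proposition 4.1 applies with $G=\{b\}$, $\Sigma=\emptyset$, $v=0$ and $\ell=0$. Indeed, at an extremum $\nu$ of $\Phi$, differentiation along $(\mathrm{Id}+s\nabla\phi)\sharp\nu$ shows that $\nabla\phi=0$ $\nu$-a.e.

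We obtain an admissible plan $\eta$ from $\mu$ without exits. By continuity of $b$ and (3.1), $(e_t-e_0)/t\to b(e_0,\mu)$ in $L^2_\eta$. By (3.3), $\tau(\mu_t)-\tau(\mu)\ge-t|\mu|$. Hence, for $p\in D^+_\delta\tau(\mu)$,
$$-|\mu|-\mu\big(p\cdot b(\cdot,\mu)\big)\le\delta\|b(\cdot,\mu)\|_{L^2_\mu}\le K\delta.$$
By Proposition 2.2(1), these fields $b(\cdot,\mu)$ are $L^2_\mu$-dense among the Borel selections of $F(\cdot,\mu)$. Thus $\mathscr H(\mu,p)\le K\delta$. The proof for $u_n$ is identical. ◇

**Claim 2.** *The function $\tau$ is a supersolution.*

Let $\tau-\Phi$ have a finite local minimum at $\mu$, with $\phi=\Phi'(\mu)\le-\varepsilon w_0$ on $S$ for some $\varepsilon>0$. Let $\eta$ be optimal from $\mu$. The measure $\nu=\mu-\mu_0$ is concentrated on $S$. By Proposition 3.2,
$$\tau(\mu-s\nu)\le\tau(\mu_0)=\tau(\mu),\qquad0\le s\le1.$$
Thus $\Phi(\mu-s\nu)\le\Phi(\mu)$ for small $s$, and so $\nu(\phi)\ge0$. This forces $\nu=0$.

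It follows that $\mu_t\to\mu$ and $r(t):=\int_{[0,t]\times S}w_0\,d\kappa\to0$ as $t\to0^+$. By (3.2), $\mu_t(g)-\mu(g)=O(t+r(t))$ for every $g\in\mathscr T$. Using optimality and (3.2) again,
$$\begin{aligned}-\int_0^t|\mu_s|\,ds&=\tau(\mu_t)-\tau(\mu)\ge\mu_t(\phi)-\mu(\phi)+o(t+r(t))\\&\ge-\int_0^t\!\!\int H(x,\mu_s,\nabla\phi)\,d\mu_s\,ds+\varepsilon r(t)+o(t+r(t)).\end{aligned}$$
The term $\varepsilon r(t)$ absorbs the part of the error proportional to $r(t)$. Therefore $\int_0^t\mathscr H(\mu_s,\nabla\phi)\,ds\ge o(t)$, and $\mathscr H(\mu,\nabla\phi)\ge0$. ◇

**Claim 3.** *Every supersolution $v$ satisfies $v\ge\tau$.*

Apply Proposition 4.1 with $G=F$, $\Sigma=S$ and $\ell=1$. A selection attaining the maximum in $H$ satisfies (4.1). If $v(\mu)<\infty$, then (4.2) and $v\ge0$ give an admissible plan with $J(\eta)\le v(\mu)$. ◇

**Claim 4.** *In cases (i)–(iii), the subsolution $u$ satisfies $u\le\tau$.*

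We may assume $\mu\ne0$ and $\tau(\mu)<\infty$. Let $\eta$ be optimal from $\mu$.

Under $(F_2)$, Proposition 4.2 applies with $O=\mathbb R^d$. For an $N$-plan of finite cost, take $T$ larger than all its clocks and use $u(0)\le0$. This gives
$$u(\nu)\le\tau_N(\nu)\qquad\text{for every }N\text{-point measure }\nu.\tag{4.10}$$
Inequality (4.10) also holds under $(C_2)$. Indeed, $u$ is a subsolution for the dynamics $G\subseteq F$ of Lemma 3.5. Applying Proposition 4.2 for $G$ to slowed-down $N$-plans gives $u\le\tau_N/\lambda$, and we let $\lambda\to1$.

In case (i), the claim follows from (4.10), Proposition 3.6 and continuity of $u$.

In case (ii), the samples $m\sum\delta_{(\gamma_i,\theta_i)}$ of $\eta$ are themselves admissible. Their initial measures converge to $\mu$ and their costs converge to $\tau(\mu)$. Again (4.10) gives the claim.

In case (iii), apply (4.7) to the plans of Proposition 3.4 and let $N\to\infty$. We obtain $u(\mu)\le u(\mu_T)+\tau(\mu)$. As $T\to\infty$,
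$$|\mu_T|+\tau(\mu_T)=|\mu_T|+\int_T^\infty|\mu_t|\,dt\to0,$$
and (4.9) completes the argument. ◇

Claims 1–3 and Proposition 3.2 prove (a). Claims 3 and 4, with Proposition 3.6, prove (b). By Claim 1 and Proposition 3.7, the $u_n$ are subsolutions that satisfy (4.9) and increase to $\tau$. Together with (b), this proves (c). ∎

For congestion dynamics the obstacle becomes a boundary condition:
$$\mathscr H(\mu,Du(\mu))=0\ \text{ if }\mu(S)=0,\qquad u(\mu)=u(\mu|_\Omega),\qquad u(0)=0.$$
Note that $(M)$ holds whenever $F$ does not depend on $\mu$.

**Theorem 4.6** (Dirichlet problem). *Assume $(F_0)$, $(F_1)$ and $(M)$.*

1. *At every $\mu$ with $\mu(S)=0$ and $\tau(\mu)<\infty$, the function $\tau$ is a $\delta$-subsolution and a $\delta$-supersolution, with $K=C\mu(w_0)^{1/2}$.*
2. *Let $v:\mathscr M\to[0,\infty]$ be l.s.c., with $v(\mu)=v(\mu|_\Omega)$ for all $\mu$. If $v$ is a $\delta$-supersolution at every $\mu$ with $\mu(S)=0$ and $v(\mu)<\infty$, then $v\ge\tau$.*
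3. *Let $u:\mathscr M\to\mathbb R$ be continuous, with $u(0)\le0$ and $u(\mu)=u(\mu|_\Omega)$ for all $\mu$. If $u$ is a $\delta$-subsolution at every $\mu$ with $\mu(S)=0$, then $u\le\tau$ in each of the cases (i)–(iii) of Theorem 4.5.*

*Proof.* (1) Only the supersolution inequality remains to be proved. Let $\eta$ be optimal from $\mu$. Since $\mu(S)=0$, we have $\theta>0$ a.e. and $\mu_t\to\mu$. The measure $e_t\sharp\eta-\mu_t$ is concentrated on $S$, so Proposition 3.2 gives
$$\tau(e_t\sharp\eta)=\tau(\mu_t)=\tau(\mu)-t|\mu|+o(t).$$
By $(F_0)$, the distance of $(\gamma(t)-\gamma(0))/t$ from the convex set $F(\gamma(0),\mu)$ tends to $0$ for a.e. path. For $p\in D^-_\delta\tau(\mu)$, Fatou's lemma and (3.1) then yield
$$-|\mu|\ge-\int H(x,\mu,p(x))\,d\mu-K\delta,$$
that is, $\mathscr H(\mu,p)\ge-K\delta$.

(2) Let $v-\Phi$ have a finite local minimum at $\mu$, with $\phi=\Phi'(\mu)<0$ on $S$. Since $v(\mu-s\mu|_S)=v(\mu)$ for $s\in[0,1]$, we get $\int_S\phi\,d\mu\ge0$. Hence $\mu(S)=0$, and so $\mathscr H(\mu,\nabla\phi)\ge0$. Thus $v$ is a supersolution of (4.8), and Theorem 4.5(a) applies.

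(3) Let $u-\Phi$ have a local maximum at $\nu$, and let $\phi=\Phi'(\nu)$. Then $\sigma\mapsto u(\sigma)-\Phi(\sigma+\nu|_S)$ has a local maximum at $\nu|_\Omega$ among measures of the same mass. Hence $\mathscr H(\nu|_\Omega,\nabla\phi)\le0$. By $(M)$,
$$\int_\Omega H(x,\nu,\nabla\phi)\,d\nu\le\int_\Omega H(x,\nu|_\Omega,\nabla\phi)\,d\nu\le|\nu|.$$
So (4.5) and (4.6) hold with $O=\Omega$.

By Remark 3.3, every admissible $N$-plan can be cut at the first visits to $S$. Its agents then stay in $\Omega$ until they leave, and slowing down preserves this property. Therefore (4.10) holds, and cases (i) and (ii) follow as in Claim 4.

In case (iii), let $\eta$ be optimal from $\mu\neq0$ and cut the plans of Proposition 3.4. We get
$$u(\nu^N)\le u(\hat\mu_T^N)+\int_0^T|\mu^N_t|\,dt\qquad\text{for some }\hat\mu^N_T\le\mu^N_T.$$
By (2.2), a subsequence of $\hat\mu_T^N$ converges to some $\hat\mu_T\le\mu_T$. Thus $u(\mu)\le u(\hat\mu_T)+\tau(\mu)$. Since $\tau$ is nondecreasing, $|\hat\mu_T|+\tau(\hat\mu_T)\to0$ as $T\to\infty$, and we conclude by (4.9). ∎

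**Example 4.7** (Failure of comparison for u.s.c. subsolutions). Let $d=1$, $S=(-\infty,0]$ and
$$F(x,\mu)=\Big(2-\int(1-|x-y|)^+\,d\mu(y)\Big)[-1,1].$$
Conditions $(C_1)$, $(C_2)$ and $(M)$ all hold. Set $u(\delta_x)=x$ for $x>0$, and $u(\mu)=0$ for every other $\mu\in\mathscr M$. Then $u$ is u.s.c., $u(0)=0$ and $u(\mu)=u(\mu|_\Omega)$.

Let $p\in D^+_\delta u(\mu)$. If $u(\mu)=0$, then $\mu$ minimizes $u$. The paths $x-tp(x)$ give $\|p\|_{L^2_\mu}\le\delta$, so $\mathscr H(\mu,p)\le2\delta$. If $\mu=\delta_x$ with $x>0$, translations give $|p(x)-1|\le\delta$, so $\mathscr H(\mu,p)=|p(x)|-1\le\delta$. Thus $u$ meets every requirement on subsolutions in Theorems 4.5 and 4.6 except continuity.

Now start from $\delta_x$ with $x>3$. Let half of the mass move left at unit speed during $[0,1]$, while the other half waits. Afterwards both halves can move at speed $3/2$. Hence
$$\tau(\delta_x)\le1+\frac{2x}{3}<x=u(\delta_x).$$

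## A. TECHNICAL RESULTS

In the first two lemmas, $G$ is a dynamics and $\Sigma$ is closed. Superposition principles for equations with a reaction term are known; see, for instance, [8]. Our sink may be singular, and we reduce it to the conservative case by recording the time elapsed since exit.

**Lemma A.1** (Superposition with a sink). *Let $\mu,\mu_t\in\mathscr M$, with $\mu_t(w_0)$ locally bounded in $t\ge0$. Let $b$ be Borel, with $b_t(x)\in G(x,\mu_t)$ for $\mu_t\,dt$-a.e. $(t,x)$. Let $\kappa\ge0$ be a measure on $[0,\infty)\times\Sigma$ that is finite on bounded time intervals. If (3.2) holds for all $t\ge0$ and $f\in C_c^1$, then some $(G,\Sigma)$-plan from $\mu$ has curve $(\mu_t)$ and exit measure $\kappa$.*

*Proof.* Cutoff functions in (3.2) give $|\mu_t|+\kappa([0,t]\times\Sigma)=|\mu|$. Define measures of mass $|\mu|$ on $\mathbb R^d\times\mathbb R$, with variables $(x,z)$, by
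$$\hat\mu_t(g)=\mu_t(g(\cdot,0))+\int_{[0,t]\times\Sigma}g(x,t-s)\,d\kappa(s,x).$$
Let $\hat b_t(x,z)=(b_t(x),0)$ for $z\le0$, and $\hat b_t(x,z)=(0,1)$ for $z>0$. For $g\in C^1_c$, the identity (3.2) and the formula $g(x,t-s)-g(x,0)=\int_s^t\partial_zg(x,r-s)\,dr$ give
$$\hat\mu_t(g)=\mu(g(\cdot,0))+\int_0^t\hat\mu_r(\nabla g\cdot\hat b_r)\,dr.$$
So $\hat\mu_t$ is a narrowly continuous solution of a continuity equation, starting from $\mu\otimes\delta_0$. Apply Proposition 2.2(2) on consecutive unit intervals and glue by disintegration. This represents $\hat\mu_t$ by a measure on integral curves $(\gamma,z)$ of $\hat b$, defined on $[0,\infty)$.

Since $z(0)=0$ and $\dot z=\mathbf 1_{\{z>0\}}$ a.e., we have $z(t)=(t-\theta)^+$ for some $\theta\in[0,\infty]$. The path $\gamma$ follows $b$ before $\theta$ and is constant afterwards. Each $\hat\mu_t|_{\{z>0\}}$ is concentrated on $\Sigma\times\mathbb R$; using rational $t$, we get $\gamma(\theta)\in\Sigma$ a.e. on $\{\theta<\infty\}$.

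Let $\eta$ be the distribution of $(\gamma,\theta)$. Restricting $\hat\mu_t$ to $\{z>0\}$ identifies the exit measure with $\kappa$. Restricting it to $\{z=0\}$ gives $\mu_t=e_t\sharp(\eta|_{\{\theta>t\}})$ outside a countable set of times, and then for all $t$ by right-continuity. The differential inclusion follows from Fubini's theorem. ∎

Fix a sequence $(f_j)\subseteq\mathscr T$ with $f_1=w_0$. We require it to contain all $w_R$ with $R\in\mathbb N$, and a subset of $C_c^\infty$ that is dense in $C^1_c$ for the $C^1$ norm.

**Lemma A.2** (Closure). *Let $\mu\in\mathscr M$. For each $n$, let $(\mu^n_t)_{t\in[0,n]}$ be a Borel curve in $\mathscr M$ with bounded second moments. Let $b^n$ be Borel, with $b^n_t(x)\in G(x,\mu^n_t)$ for $\mu^n_t\,dt$-a.e. $(t,x)$. Let $\kappa^n\ge0$ be a measure on $[0,n]\times\Sigma$ that integrates $w_0$. Suppose that, for every $j$,*
$$\sup_{t\le n}\Big|\mu^n_t(f_j)-\mu(f_j)-\int_0^t\mu^n_s(\nabla f_j\cdot b^n_s)\,ds+\int_{[0,t]\times\Sigma}f_j\,d\kappa^n\Big|\to0.$$
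*Then there is a $(G,\Sigma)$-plan from $\mu$, with curve $(\mu_t)$ and exit measure $\kappa$, such that along a subsequence $\kappa^n\to\kappa$ vaguely and $\mu^n_t\to\mu_t$ in $\mathscr M$ for all but countably many $t$.*

*Proof.* By (2.1), $|\nabla w_R\cdot b^n|\le4Cw_R$. For fixed $R\in\mathbb N\cup\{0\}$, Gronwall's lemma gives
$$\mu^n_t(w_R)+\int_{[0,t]\times\Sigma}w_R\,d\kappa^n\le e^{4Ct}\big(\mu(w_R)+o(1)\big).$$
By (2.2), $(\mu^n_t)_n$ is relatively compact for each $t$. Along a subsequence, $\kappa^n\to\kappa$ and $E^n:=b^n_t\mu^n_t\,dt\to E$ vaguely on $[0,\infty)\times\mathbb R^d$.

On bounded intervals, the time marginals of the variations of $E^n$ have uniformly bounded densities. So, if $\kappa(\{t\}\times\Sigma)=0$, both integrals in the hypothesis converge for every compactly supported $f_j$. It follows that $\mu^n_t$ converges in $\mathscr M$ to some $\mu_t$, and that for all $f\in C_c^1$
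$$\mu_t(f)=\mu(f)+\int_{[0,t]\times\mathbb R^d}\nabla f\cdot dE-\int_{[0,t]\times\Sigma}f\,d\kappa.$$
At the countably many remaining times, define $\mu_t$ as the vague limit from the right. The identity and the moment bound persist.

The support function $\sigma_G(x,\nu,\xi)=\max_{b\in G(x,\nu)}\xi\cdot b$ is u.s.c. For a.e. $t$, we have $\mu^n_t\otimes\delta_{\mu^n_t}\to\mu_t\otimes\delta_{\mu_t}$ narrowly on $\mathbb R^d\times\mathscr M$. The portmanteau theorem and Fatou's lemma give, for every continuous compactly supported field $\xi$,
$$\int\xi\cdot dE\le\iint\sigma_G\big(x,\mu_t,\xi(t,x)\big)\,d\mu_t\,dt.$$
By $(F_1)$, it follows that $E=b_t\mu_t\,dt$ for a Borel field $b$. Taking $\xi=\psi q$, with $\psi\ge0$ and $q\in\mathbb Q^d$, shows that $b_t(x)\in G(x,\mu_t)$ a.e. Lemma A.1 concludes the proof. ∎

The last lemma plays the role of the nonlinear Stegall lemma of [7]. Its iterative proof is of Borwein–Preiss type. We need only the existence of a minimizer, and this can be achieved with a smooth linear perturbation.

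**Lemma A.3** (Perturbed minimization). *Let $\Psi:\mathscr M\to[0,\infty]$ be l.s.c. and not identically infinite, and let $\beta>0$. There is $g\in\mathscr T$, with $g\ge0$ and $\|g\|\le\beta$, such that $\nu\mapsto\Psi(\nu)+\nu(g)$ attains its minimum, and this minimum is at most $\inf\Psi+\beta$.*

*Proof.* Let $\varepsilon_k=2^{-k}\min(\beta,1)/5$ for $k\ge1$, and let $\Psi_0=\Psi$. Given $\Psi_{k-1}$, with infimum $m_{k-1}$, choose $\nu_k$ and then $R_k$ such that
$$\Psi_{k-1}(\nu_k)\le m_{k-1}+\varepsilon_k^2,\qquad\nu_k(w_{R_k})\le\varepsilon_k.$$
Put $\Psi_k(\nu)=\Psi_{k-1}(\nu)+\varepsilon_k\nu(w_{R_k})$. Then
$$m_{k-1}\le m_k\le\Psi_k(\nu_k)\le m_{k-1}+2\varepsilon_k^2.$$
So $m_k$ and $\Psi_k(\nu_k)$ converge to a common limit $m_\infty\le\inf\Psi+\beta$. For $n\ge k$,
$$m_{k-1}+\varepsilon_k\nu_n(w_{R_k})\le\Psi_n(\nu_n)\le m_{k-1}+2\sum_{j\ge k}\varepsilon_j^2\le m_{k-1}+3\varepsilon_k^2.$$
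Hence $\nu_n(w_{R_k})\le3\varepsilon_k$. By (2.2), a subsequence of $(\nu_n)$ converges to some $\bar\nu$. Semicontinuity gives $\Psi_k(\bar\nu)\le\lim_n\Psi_n(\nu_n)=m_\infty$ for every $k$.

The function $g=\sum_k\varepsilon_kw_{R_k}$ belongs to $\mathscr T$, is nonnegative, and satisfies $\|g\|\le\beta$. Finally, $\Psi(\nu)+\nu(g)=\sup_k\Psi_k(\nu)\ge m_\infty$ for every $\nu$, with equality at $\bar\nu$. ∎
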